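# Order-Optimal Rank and Uplink Payload for Wireless Federated LoRA Fine-Tuning under Spectral Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Choi bounded the full-model gradient of sparsified federated low-rank adaptation (LoRA) when the singular values of the fine-tuning update decay as $i^{-\beta}$. Their bound has sparsification and aggregation floors that grow with the rank $r$, and it assumes that the trained adapter is already close to the fully fine-tuned model. We first show that this assumption makes both floors unnecessary. We then replace it by an alignment condition on the possibly nonconvex loss, and give schemes with no sparsification, aggregation, or participation floor. When the loss is aligned with one reference model, we also prove converse bounds. For $1/2<\beta<1$ and large models and client populations, they match our scheme up to constant factors in rank, iterations, gradient evaluations, and uplink bits simultaneously. For $\beta>1$, the rank term $r^{1-2\beta}$ cannot be guaranteed with fewer than $e^{\Omega(\sqrt r)}$ gradient evaluations, even for convex losses. The optimal term is then $1/r$, and it is $(\ln r)^2/r$ at $\beta=1$.

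**Index Terms.** Low-rank adaptation, federated learning, sparsification, communication complexity, lower bounds.

## I. Introduction

LoRA [2] adapts a frozen $d\times\ell$ weight matrix by adding a trainable matrix of rank $r$. The adapter has only $r(d+\ell)$ parameters, which makes it attractive for federated learning [3]. A fading uplink may be unable to deliver even this many parameters in time. The designer must therefore choose both a rank and the fraction of the payload to transmit.

Kim and Choi [1] base these choices on a convergence bound. Suppose that the loss is $S$-smooth, $K$ of $N$ clients are scheduled, and the sparsification ratios are at least $O_{\min}$. Up to terms that vanish with the learning rate $\eta$, their Theorem 1 gives

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|_F^2\le \frac{4\Delta}{\eta T}+\frac{4S^2C^2}{2\beta-1}r^{1-2\beta}+\mathcal O\!\left(\frac{Nr^2S^2W^4}{KO_{\min}^4}\right)+32S^2\phi rW^2. \tag{1}
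$$

Here $\Delta$ is the initial loss gap and $Ci^{-\beta}$ is the spectral envelope. The constant $W$ bounds the rank components, and $\phi$ controls the covariance of the two factors across clients.

This result leaves three issues open. First, the last two terms persist however long training runs. Second, the rank term comes from an assumption on the algorithm's own iterates, namely that their squared distance to full fine-tuning is $\mathcal O(C^2r^{1-2\beta})$. Third, there is no converse, so it is unknown whether the tradeoff in (1) is real.

Later analyses settle other aspects of LoRA. CFLoRA [4] aggregates exactly and attains an $\mathcal O(T^{-1/2})$ rate under partial participation. SeFoRA [5] reaches a neighborhood of stationarity under a tail condition on its iterates. In the centralized case, [6], [7] remove the bounded-factor assumption. These works bound the gradient with respect to the factors. That gradient vanishes when both factors are zero, whatever the loss, so it does not measure the cost of a small rank. Full-gradient bounds are available up to the reconstruction error of the iterates [8], or for subspace methods whose accumulated update is not of low rank [9].

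The closest communication results concern convex optimization. Over Euclidean balls, the cost of compression grows with the number of parameters [10], here $d\ell$. Over nuclear-norm balls, sparsified mirror descent [11] and distributed Frank–Wolfe [12] need communication nearly linear in $d+\ell$. The error $R^2/r$ of rank $r$ in a ball of radius $R$ is classical [13], as is its extension to more slowly decaying coefficients [14]. To our knowledge, no earlier work determines the rank, iterations, and bits jointly for the criterion in (1).

We do so by designing the encoder and the server together. The encoder makes the bulk of the compression error Gaussian. The server smooths its update with Gaussian noise, so that this error is charged in the operator norm, with no logarithm of the dimension.

**Contributions.**

- Under a subset of the hypotheses of [1], and for the same algorithm, we remove the last two terms of (1) (Proposition 1).
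- We replace the assumption on the iterates by a condition on the loss, and drop the bounded-factor and covariance assumptions. Theorem 1 treats one reference model. Theorem 2 covers losses with many local minima.
- We prove converse bounds for interactive protocols with local steps and client memory (Theorem 3). They show that Theorem 1 is order-optimal for $\beta<1$ and large $N$. A variant is optimal up to one logarithm for small $N$ (Proposition 2).
- We show that the benefit of spectral decay saturates at $\beta=1$, which is the exponent measured in [1].

## II. System Model

**Table I. Notations and Descriptions**

| Notation | Description |
|---|---|
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_{\rm op},\ \Vert\cdot\Vert_*$ | Frobenius, operator, and nuclear norms |
| $\sigma_i(X),\ [X]_r$ | $i$-th singular value and rank-$r$ truncated SVD |
| $\mathcal K^t$ | The $K$ clients scheduled at iteration $t$ |
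| $O^t,\ P^t$ | Sparsification ratio and per-client payload in bits |
| $S,\ G$ | Smoothness constant and gradient bound |
| $\Theta$ | Matrices with $\sigma_i\le Ci^{-\beta}$ for all $i$ |
| $L,\ \delta$ | Alignment constant and slack |

From here on, $\mathcal O(\cdot)$ and $\asymp$ hide constants that depend only on $\beta$.

### A. Low-rank Adaptation

The adapter is $\theta=\theta_B\theta_A$, with $\theta_B\in\mathbb R^{d\times r}$ and $\theta_A\in\mathbb R^{r\times\ell}$. The LoRA scaling is absorbed into the factors. For $C>0$ and $\beta>1/2$, define

$$
R_s=C\sum_{i\le s}i^{-\beta},\qquad \tau_s^2=C^2\sum_{i>s}i^{-2\beta}.
$$

Every $\theta_o\in\Theta$ satisfies $\|\theta_o\|\le\tau_0$, $\|[\theta_o]_s\|_*\le R_s$, and $\|\theta_o-[\theta_o]_s\|\le\tau_s$. For $s\ge1$ we have $\tau_s^2\le C^2s^{1-2\beta}/(2\beta-1)$.

### B. Federated LoRA Fine-Tuning

Let $F_k(\theta)$ be the loss of client $k$ when $\theta$ is added to the frozen weights. The global loss is $F=\sum_{k=1}^Np_kF_k$, with $p_k\ge0$ and $\sum_kp_k=1$. All gradients are taken with respect to the $d\times\ell$ matrix $\theta$.

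At iteration $t$, the server broadcasts an adapter $\theta^t$ to a set $\mathcal K^t$ of $K$ clients, drawn uniformly and independently of the past. We retain two standard assumptions from [1].

**Assumption 1.** Each $\nabla F_k$ is $S$-Lipschitz, and $\Delta=F(0)-\inf F<\infty$.

**Assumption 2.** An evaluation by client $k$ at $\theta$ uses fresh randomness and returns $g_k$ with $\mathbb Eg_k=\nabla F_k(\theta)$ and $\mathbb E\|g_k\|^2\le G^2$.

We write $\bar G=GN\max_kp_k$, so that $\bar G=G$ for equal weights.

### C. Communication Model

As in [1], the downlink is unconstrained. With $v$ bits per parameter, the ratio $O^t$ gives each scheduled client a payload of

$$
P^t=vO^tr(d+\ell)\ \text{ bits}. \tag{2}
$$

For given channel gains and bandwidth shares, the delay is proportional to $P^t$. Since the latency constraint is on the time average, we require the expected message length to be at most $P^t$.

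The ratio $O^t$ may depend on the channels and schedules up to iteration $t$, but not on the mini-batches or random seeds. We assume only that $P^t\ge9$.

## III. Energy-Proportional Sign Coding

### A. Sparsification Method

Set $b=\lfloor(P^t-2)/7\rfloor$. A client splits the entries of its stochastic gradient $g$ into $b$ fixed blocks $g_{(1)},\dots,g_{(b)}$, each of size at most $\lceil d\ell/b\rceil$. It then performs three steps.

1. **Scaling:** Send $j=\max\{1,\lceil\|g\|^2/G^2\rceil\}$ in unary, and set $h=G\sqrt{j/b}$.
2. **Allocation:** Round each $\|g_{(i)}\|/h$ to an adjacent integer $q_i$, independently and without bias. Send $q_i$ in unary, using $q_i+1$ bits.
3. **Measurement:** For $m=1,\dots,q_i^2$, send the sign of $\langle g_{(i)},z_{i,m}\rangle$. The $z_{i,m}$ are fresh standard Gaussian vectors shared with the server.

Blocks with $q_i=0$ are decoded as zero. The others are decoded as

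$$
\hat g_{(i)}=\sqrt{\frac\pi2}\,\frac h{q_i}\sum_{m=1}^{q_i^2}\operatorname{sign}\langle g_{(i)},z_{i,m}\rangle\,z_{i,m}.
$$

Allocating the budget in proportion to energy follows the SOFT rule of [1]. Unbiased rounding and Gaussian signs are familiar from [15] and [16]. Shaping compression error into Gaussian smoothing noise was proposed in [17].

**Lemma 1.** For fixed $g$, the message has at most $j+7b$ bits. Moreover, $\hat g=g+e+\xi$ with $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le jG^2$. Conditionally on variables that determine $e$, the matrix $\xi$ is centered Gaussian with covariance at most $\frac{\pi jG^2}{2b}I$.

*Proof:* See Appendix A. ∎

Since $\mathbb Ej\le2$, the payload constraint is met. It is met surely when $\|g\|\le G$.

### B. Aggregation

The server forms $\hat g^t=\frac NK\sum_{k\in\mathcal K^t}p_k\hat g_k$. Below, the past at iteration $t$ includes $\theta^t$.

**Lemma 2.** Under Assumption 2,

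$$
\hat g^t=\nabla F(\theta^t)+e^t+\xi^t, \tag{3}
$$

where $e^t$ has mean zero given the past. Conditionally on variables that determine the past, $e^t$, and a scalar $a^t$, the matrix $\xi^t$ is centered Gaussian with covariance at most $a^tI$. Furthermore,

$$
\mathbb E\|e^t\|^2\le\frac{3\bar G^2}K,\qquad \mathbb Ea^t\le\frac{16\pi\bar G^2}K\,\mathbb E\frac1{P^t}.
$$

*Proof:* See Appendix A. ∎

**Remark 1.** Encoding takes $\mathcal O(d\ell+b)$ operations, with no SVD and no error memory at the client. Unlike SOFT, it uses the gradient of the adapted weight matrix instead of the two factor gradients. The broadcast and final models still have rank at most $r$.

## IV. Federated Fine-Tuning under Spectral Decay

### A. Convergence Analysis under the Tracking Hypothesis

We first revisit (1) in the model used for its proof in [1]. Let $\theta_o^t$ be full-rank federated averaging started at zero, with all clients and $E$ local stochastic gradient steps of size $\eta$. Let $\hat\theta^{t+1}$ be the $p_k$-weighted average of the models obtained by $E$ such steps from the broadcast adapter $\theta^t$.

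The proof in [1] applies its rank assumption in the form $\mathbb E\|\theta_o^t-\hat\theta^t\|^2\le\tau^2$, with $\tau^2=C^2r^{1-2\beta}/(2\beta-1)$. We call this the tracking hypothesis.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold, and that the tracking hypothesis holds for $1\le t\le T$. Then, however the adapters $\theta^t$ are produced,

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{4\Delta}{\eta ET}+4S^2\tau^2+2\eta SEG^2+17\eta^2S^2E^2G^2. \tag{4}
$$

*Proof:* See Appendix B. ∎

Both floors disappear, and the rank term keeps its constant. However, (4) does not involve the payload at all, because the hypothesis already presumes that communication has succeeded. To quantify the cost of communication, we need a condition on the loss itself.

**Assumption 3.** There are $L>0$ and $\delta\ge0$ such that, for every $\theta$ of rank at most $r$, some $\theta_o\in\Theta$ satisfies

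$$
\|\nabla F(\theta)\|^2\le L\langle\nabla F(\theta),\theta-\theta_o\rangle+\delta^2. \tag{5}
$$

The reference is *fixed* if one $\theta_o$ serves for every such $\theta$.

**Remark 2.** With a fixed reference and $\delta=0$, (5) is star-cocoercivity [18], restricted to low-rank points. It is related to the aiming condition studied for wide networks [19]. It arises in the following cases.

- Suppose that a global minimizer $\theta_o\in\Theta$ satisfies $\langle\nabla F(\theta),\theta-\theta_o\rangle\ge\gamma(F(\theta)-F(\theta_o))$. Then (5) holds with $L=2S/\gamma$ and $\delta=0$. For convex $F$, one may take $L=S$.
- Suppose that the full gradient step $\theta-\nabla F(\theta)/L$ lies in the convex hull of $\Theta$. Then (5) holds at $\theta$ with $\delta=0$. An example is $F(\theta)=-a^{-1}\ln\sum_ie^{-aL\|\theta-\theta_i\|^2/2}$ with $a>0$ and $\theta_i\in\Theta$, which can have many separated local minima.
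- For any smooth $F$ and any $\theta_o\in\Theta$, (5) holds with $L=S$ and $\delta^2=4\|\nabla F(\theta_o)\|^2+4S^2\|\theta-\theta_o\|^2$. Hence tracking a trajectory in $\Theta$ implies (5), with an average slack of the order of (4).

Our proofs use (5) only on average along the iterates. Some link between $F$ and $\Theta$ is needed, since Assumptions 1 and 2 alone allow the gradient to be large at every low-rank matrix.

### B. Convergence Analysis with a Fixed Reference

Let $\Pi$ be the Euclidean projection onto $\{\|X\|_*\le R\}$. Fix deterministic weights $w_t\ge0$ with $\sum_{t<T}w_t=1$. Starting from $Y^0=0$, the server computes

$$
\theta^t=\Big[\frac1r\sum_{i=1}^r\Pi\big(\eta(Y^t+\nu Z_i^t)\big)\Big]_r,\qquad Y^{t+1}=Y^t-w_t\hat g^t, \tag{6}
$$

where the $Z_i^t$ are fresh $d\times\ell$ standard Gaussian matrices. This takes $r+1$ SVDs at the server. The output is $\theta^t$ with probability $w_t$. Rule (6) is dual averaging [20] with the Gaussian smoothing of [21], followed by sampling and truncation.

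**Theorem 1.** Suppose that Assumptions 2 and 3 hold with a fixed reference. Define

$$
T_w=\frac1{\max_tw_t},\qquad \lambda^2=\frac{(d+\ell)\bar G^2}K\sum_{t<T}w_t^2\,\mathbb E\frac1{P^t}.
$$

For any integer $s\ge1$, run (6) with

$$
R=R_s,\qquad \nu=\frac{5\lambda}{\sqrt{d+\ell}},\qquad \eta=\min\Big\{\frac{T_w}{2L},\ \frac{\tau_0}{\bar G}\sqrt{\frac{KT_w}3}\Big\}.
$$

Then

$$
\sum_{t<T}w_t\,\mathbb E\|\nabla F(\theta^t)\|^2\le2\delta^2+4L^2\tau_s^2+\frac{9L^2R_s^2}r+30LR_s\lambda+\frac{2L^2\tau_0^2}{T_w}+\frac{4L\tau_0\bar G}{\sqrt{KT_w}}. \tag{7}
$$

*Proof:* See Appendix C. ∎

**Remark 3.** For $w_t=1/T$, the left side of (7) is that of (1). By (2), the dimensions cancel:

$$
\lambda^2=\frac{\bar G^2}{vrKT}\cdot\frac1T\sum_{t<T}\mathbb E\frac1{O^t}. \tag{8}
$$

Let $\beta<1$ and $\lambda\le LC$. With $s=\min\{r,\lceil(LC/\lambda)^{1/\beta}\rceil\}$, the bound is

$$
\mathcal O\Big(\delta^2+L^2C^2r^{1-2\beta}+(LC)^{1/\beta}\lambda^{2-1/\beta}+\frac{L^2C^2}T+\frac{LC\bar G}{\sqrt{KT}}\Big). \tag{9}
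$$

The rank term of (1) is now a conclusion. Sparsification and partial participation enter only through terms that vanish as $T$ grows.

### C. Convergence Analysis with a Varying Reference

When the reference depends on $\theta$, we use a descent method. Let $\mathcal C=\{X:\operatorname{rank}X\le r,\ \|X\|_*\le R_r\}$, and split $T=JM$ iterations into $J$ stages of length $M$. Throughout stage $j$, the server broadcasts $\theta_j$. It averages the $M$ aggregates into $\bar g_j$ and sets

$$
\theta_{j+1}\in\arg\min_{X\in\mathcal C}\Big\|X-\theta_j+\frac{\bar g_j}{2S}\Big\|,\qquad\theta_0=0. \tag{10}
$$

This projection soft-thresholds the top $r$ singular values [22]. Our analysis treats $\mathcal C$ as approximately convex, in the spirit of [23].

**Theorem 2.** Suppose that Assumptions 1–3 hold, and let $V=\frac{\bar G^2}K\big(1+\frac1T\sum_{t<T}\mathbb E\frac1{vO^t}\big)$. Then

$$
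\frac1J\sum_{j=1}^J\mathbb E\|\nabla F(\theta_j)\|^2\le2\delta^2+L^2\tau_r^2+\frac{4LSR_r^2}r+LR_r\Big(24\sqrt{\frac{S\Delta M}T}+700\sqrt{\frac VM}\Big).
$$

*Proof:* See Appendix E. ∎

For large $T$ and $M\asymp\sqrt{VT/(S\Delta)}$, the last term is $\mathcal O(LR_r(S\Delta V/T)^{1/4})$. Thus only the rank term and the slack persist here as well. We do not claim that this rate in $T$ is optimal.

### D. Rank Selection

Fix a target $\varepsilon$ with $\kappa=LC/\varepsilon\ge2$. Take $s=\lceil\kappa^{2/(2\beta-1)}\rceil$, so that $L^2\tau_s^2=\mathcal O(\varepsilon^2)$, and define

$$
r_\varepsilon=\frac{L^2R_s^2}{\varepsilon^2}\asymp
\begin{cases}\kappa^{2/(2\beta-1)},&1/2<\beta<1,\\ \kappa^2\ln^2\kappa,&\beta=1,\\ \kappa^2,&\beta>1.\end{cases}
$$

**Corollary 1.** In Theorem 1, let $p_k=1/N$, $\delta=0$, $w_t=1/T$, and $P^t=P$. The output $\hat\theta$ satisfies $\mathbb E\|\nabla F(\hat\theta)\|^2=\mathcal O(\varepsilon^2)$ whenever

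$$
r\ge r_\varepsilon,\qquad T\ge\kappa^2,\qquad KT\ge\frac{\kappa^2G^2}{\varepsilon^2},\qquad KTP\ge(d+\ell)\,r_\varepsilon\frac{G^2}{\varepsilon^2}. \tag{11}
$$

*Proof:* The four conditions make the third, fifth, sixth, and fourth terms of (7) $\mathcal O(\varepsilon^2)$, respectively. ∎

When there are few clients, each can average its mini-batches before transmitting, which saves further bits.

**Proposition 2.** Suppose that Assumptions 2 and 3 hold with a fixed reference, $\delta=0$, and $p_k=1/N$. Let $r\ge r_\varepsilon$ and $N\le G^2/\varepsilon^2$. A variant of (6) with cyclic scheduling attains error $\mathcal O(\varepsilon^2)$ in $\mathcal O(\kappa^2G^2/(K\varepsilon^2))$ iterations. Its expected total uplink is

$$
\mathcal O\Big((d+\ell)\,r_\varepsilon N\ln\frac{2G^2}{N\varepsilon^2}\Big)\ \text{ bits}.
$$

*Proof:* See Appendix F. ∎

**Remark 4.** Once the latency constraint fixes the payloads $P^t$, the bound (7) is nonincreasing in $r$. The penalty on large ranks in (1) is therefore avoidable. For $\beta<1$, (9) stops improving at $r\asymp(LC/\lambda)^{1/\beta}$, which gives a closed-form offline choice of rank.

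### E. Online Sparsification and Bandwidth Control

By (8), the ratios affect the bound only through the mean of $1/O^t$. The Lyapunov controller of [1] penalizes $1/O^t-1$, so it can be reused together with its bandwidth allocation.

If the payloads are known in advance, the weights $w_t\propto P^t$ give

$$
\lambda^2=\frac{(d+\ell)\bar G^2}{K\sum_tP^t},\qquad T_w=\frac{\sum_tP^t}{\max_tP^t}.
$$

The compression term then depends only on the total number of bits, and not on the deepest fade.

## V. Converse Results

A *protocol* runs for $T$ iterations. In each iteration, at most $K$ clients, chosen in any way, each evaluate up to $E$ stochastic gradients in sequence. The evaluation points are chosen adaptively and have rank at most $r$, as does the server's output $\hat\theta$. Clients may keep memory, and computation, shared randomness, and the downlink are free. The server learns about the losses only through prefix-free uplink messages. This class includes LoRA with local steps, sparsification, and error feedback.

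An instance is *admissible* if $p_k=1/N$ and Assumptions 1–3 hold with a fixed reference, $L=S$, and $\delta=0$.

**Theorem 3.** There are $c,c_0>0$, depending only on $\beta$, with the following property. Let $\kappa=SC/\varepsilon\ge c_0$, $G\ge SC$, and $n=KET$. Suppose that, on every admissible instance, a protocol attains $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2$ and sends at most $P_{\rm tot}$ uplink bits in expectation.

(a) If $\min(d,\ell)\ge2r$, then $r\ge c\kappa^{2/(2\beta-1)}$. If also $n+1\le\frac14e^{c\sqrt r}$, then $r\ge c\,r_\varepsilon$.

(b) If $\max(d,\ell)\ge\kappa^2\ln(4\kappa^2(n+1))$, then $ET\ge c\kappa^2$ and $KET\ge c\kappa^2G^2/\varepsilon^2$.

(c) If $\min(d,\ell)\ge\kappa^{2/(2\beta-1)}$ and $\max(d,\ell)\ge2\ln(200(N+1))$, then

$$
P_{\rm tot}\ge c\,(d+\ell)\,\kappa^{2/(2\beta-1)}\min\{N,\ G^2/\varepsilon^2\}.
$$

Parts (a) and (c) hold already for convex losses with exact gradients.

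*Proof:* See Appendix G. ∎

Part (b) adapts the probabilistic chain of [24] so that it satisfies (5). Part (c) uses the information argument of [25]. The exponent $\sqrt r$ in (a) was suggested by rank-one rounding in [26].

**Remark 5.** For fixed $E$ and large dimensions, Theorem 3 compares with (11) as follows.

- For $\beta<1$ and $N\ge G^2/\varepsilon^2$, all four conditions are necessary up to constants. For smaller $N$, Proposition 2 is optimal up to its logarithm.
- For $\beta\ge1$, the first three conditions are necessary up to constants for protocols with $n+1\le\frac14e^{c\sqrt r}$. In particular, for these protocols, spectral decay of the minimizer does not yield the rank term of (1).
- At $\beta=1$, the bit bounds leave an additional gap of $\ln^2\kappa$.
- For $\beta>1$, the third condition implies the fourth up to a constant once $P\ge d+\ell$. We do not determine the least number of bits in this range.

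**Remark 6.** When the first and third conditions of (11) are tight, the fourth needs only $vO^t\asymp\kappa^{-2}$. The sparsification ratio can thus shrink as $\varepsilon^2$ without changing the order of the iteration count. Uploading a complete adapter each time costs a factor of order $v\kappa^2$ more bits.

## VI. Conclusion

We removed the sparsification and aggregation floors from the convergence bound for wireless federated LoRA, and derived its rank term from a condition on the loss. With a fixed reference and $\beta<1$, the required rank, iterations, evaluations, and bits are determined up to constants, apart from one logarithm for small populations. Faster spectral decay cannot bring the rank term below $1/r$ without $e^{\Omega(\sqrt r)}$ evaluations. The results are analytical, and the schemes need the problem constants for tuning. Attaining the same bounds from factor gradients alone remains open.

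## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* Let $x_i=\|g_{(i)}\|/h$. Then $\sum_ix_i^2\le b$ and $q_i\le x_i+1$, so $\sum_iq_i\le2b$ and $\sum_iq_i^2\le4b$. The message length is therefore

$$
j+\sum_i(q_i+1)+\sum_iq_i^2\le j+7b.
$$

A zero block is decoded exactly. For a nonzero block, put $u=g_{(i)}/\|g_{(i)}\|$ and write $z_{i,m}=\zeta_mu+z_m^\perp$. Then $\hat g_{(i)}=y_i+\xi_{(i)}$, where

$$
y_i=\sqrt{\frac\pi2}\frac h{q_i}\sum_m|\zeta_m|\,u,\qquad
\xi_{(i)}=\sqrt{\frac\pi2}\frac h{q_i}\sum_m\operatorname{sign}(\zeta_m)\,z_m^\perp,
$$

and both are zero if $q_i=0$. Since $\mathbb E[y_i\mid q_i]=hq_iu$, the error $e_{(i)}=y_i-g_{(i)}$ is centered. Also,

$$
\mathbb E\|e_{(i)}\|^2\le h^2\operatorname{Var}(q_i)+h^2(\pi/2-1)\le h^2.
$$

Summing over blocks gives $\mathbb E\|e\|^2\le bh^2=jG^2$.

Given all the $q_i$ and $\zeta_m$, the blocks $\xi_{(i)}$ are independent centered Gaussians. Each has covariance zero or $\frac\pi2h^2(I-uu^{\mathsf T})$, which proves the lemma.

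*Lemma 2.* Apply Lemma 1 to each scheduled client, and set

$$
e^t=\frac NK\sum_{k\in\mathcal K^t}p_k(g_k+e_k)-\nabla F(\theta^t),\qquad \xi^t=\frac NK\sum_{k\in\mathcal K^t}p_k\xi_k.
$$

The sampling, mini-batch, and coding errors in $e^t$ are centered and mutually orthogonal. Given the past, their variances are at most

$$
\frac1{KN}\sum_{k=1}^N(Np_k)^2\|\nabla F_k\|^2,\qquad \frac1{KN}\sum_{k=1}^N(Np_k)^2\big(G^2-\|\nabla F_k\|^2\big),\qquad \frac{2\bar G^2}K.
$$

These sum to at most $3\bar G^2/K$.

The $\xi_k$ are conditionally independent, so we may take $a^t=\frac{\pi\bar G^2}{2K^2b}\sum_{k\in\mathcal K^t}j_k$. Each $j_k$ has conditional mean at most 2 given the schedule and payload, and $P^t<7b+9\le16b$. The bound on $\mathbb Ea^t$ follows. ∎

## Appendix B: Proof of Proposition 1

Let $\theta_{o,k}^{t,e}$ be the full-rank local iterates. By Assumption 2, $\mathbb E\|\theta_{o,k}^{t,e}-\theta_o^t\|^2\le\eta^2e^2G^2$. Smoothness and the inequality $-\langle x,y\rangle\le-\frac12\|x\|^2+\frac12\|x-y\|^2$ give

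$$
\begin{aligned}
\mathbb E[F(\theta_o^{t+1})-F(\theta_o^t)]
&\le-\eta\sum_{e<E}\mathbb E\Big\langle\nabla F(\theta_o^t),\sum_kp_k\nabla F_k(\theta_{o,k}^{t,e})\Big\rangle+\frac{S\eta^2E^2G^2}2\\
&\le-\frac{\eta E}2\mathbb E\|\nabla F(\theta_o^t)\|^2+\frac{\eta^3S^2E^3G^2}6+\frac{S\eta^2E^2G^2}2.
\end{aligned}
$$

Summing over $t$ yields

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_o^t)\|^2\le\frac{2\Delta}{\eta ET}+\eta SEG^2+\frac{\eta^2S^2E^2G^2}3.
$$

Next, apply Minkowski's inequality along $\theta^t,\hat\theta^{t+1},\theta_o^{t+1},\theta_o^t$:

$$
\mathbb E\|\theta^t-\theta_o^t\|^2\le(\tau+2\eta EG)^2\le2\tau^2+8\eta^2E^2G^2.
$$

Substituting both bounds into $\|\nabla F(\theta^t)\|^2\le2\|\nabla F(\theta_o^t)\|^2+2S^2\|\theta^t-\theta_o^t\|^2$ proves (4). ∎

## Appendix C: Proof of Theorem 1

Write $\Gamma=\sum_tw_t\mathbb E\|\nabla F(\theta^t)\|^2$, which is finite by Assumption 2. We use the following lemma.

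**Lemma 3.** Suppose that Assumption 3 holds with a fixed reference. Run (6) with $R=R_s$ and $\eta,\nu>0$, on any inputs with the structure (3) described in Lemma 2. Then

$$
\begin{aligned}
\frac34\Gamma\le{}&\delta^2+2L^2\tau_s^2+\frac{9L^2R^2}{2r}+\frac{L\tau_0^2}{2\eta}+\frac{L\eta}2\sum_tw_t^2\,\mathbb E\big[\|\nabla F(\theta^t)\|^2+\|e^t\|^2\big]\\
&+LR\sqrt{2(d+\ell)}\Big(\nu+\frac1{2\nu}\sum_tw_t^2\,\mathbb Ea^t\Big).
\end{aligned} \tag{12}
$$

*Proof:* See Appendix D. ∎

Since $w_t^2\le w_t/T_w$ and $\eta\le T_w/(2L)$, the gradient norms on the right of (12) contribute at most $\Gamma/4$. By Lemma 2, the other terms involving $\eta$ are at most

$$
\frac{L\tau_0^2}{2\eta}+\frac{3L\eta\bar G^2}{2KT_w}\le\frac{L^2\tau_0^2}{T_w}+\frac{\sqrt3L\tau_0\bar G}{\sqrt{KT_w}}.
$$

Lemma 2 also gives $\sum_tw_t^2\mathbb Ea^t\le16\pi\lambda^2/(d+\ell)$. The last term of (12) is thus at most $\sqrt2(5+1.6\pi)LR\lambda\le15LR\lambda$. Moving $\Gamma/4$ to the left and doubling proves (7). ∎

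## Appendix D: Proof of Lemma 3

We first record two facts about a standard Gaussian $d\times\ell$ matrix $Z$. By [27, Thm. II.13] and the Gaussian Poincaré inequality,

$$
\mathbb E\|Z\|_{\rm op}\le\sqrt d+\sqrt\ell,\quad \Pr\big(\|Z\|_{\rm op}>\sqrt d+\sqrt\ell+x\big)\le e^{-x^2/2},\quad \mathbb E\|Z\|_{\rm op}^2\le3(d+\ell). \tag{13}
$$

Also, if $\xi$ is centered Gaussian with covariance at most $aI$, then every convex $\varphi$ satisfies

$$
\mathbb E\varphi(\xi)\le\mathbb E\varphi(\sqrt aZ). \tag{14}
$$

To see (14), add an independent Gaussian with the missing covariance and apply Jensen's inequality.

Define

$$
\Psi(Y)=\max_{\|X\|_*\le R}\Big\{\langle Y,X\rangle-\frac{\|X\|^2}{2\eta}\Big\},\qquad\Psi_\nu(Y)=\mathbb E\Psi(Y+\nu Z).
$$

The function $\Psi$ is convex and $R$-Lipschitz in the operator norm. Its gradient $\Pi(\eta Y)$ is $\eta$-Lipschitz, and hence so is $\nabla\Psi_\nu$. Put $X^t=\nabla\Psi_\nu(Y^t)$, $\nabla_t=\nabla F(\theta^t)$, and $\chi=\sqrt{2(d+\ell)}$.

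Write $Y^{t+1}=Y'-w_t\xi^t$, where $Y'=Y^t-w_t(\nabla_t+e^t)$. Taking the conditional expectation over $\xi^t$ and using (14) and (13),

$$
\mathbb E_{\xi}\Psi_\nu(Y^{t+1})\le\mathbb E_Z\Psi\Big(Y'+\sqrt{\nu^2+w_t^2a^t}\,Z\Big)\le\Psi_\nu(Y')+\frac{R\chi w_t^2a^t}{2\nu}.
$$

Since $\Psi_\nu$ is smooth and $e^t$ is centered given the past,

$$
\mathbb E\Psi_\nu(Y')\le\mathbb E\Big[\Psi_\nu(Y^t)-w_t\langle\nabla_t,X^t\rangle+\frac{\eta w_t^2}2\big(\|\nabla_t\|^2+\|e^t\|^2\big)\Big].
$$

At the start, $\Psi_\nu(0)\le R\chi\nu$. At the end, $U=[\theta_o]_s$ is feasible, so

$$
\mathbb E\Psi_\nu(Y^T)\ge\mathbb E\langle Y^T,U\rangle-\frac{\tau_0^2}{2\eta}=-\sum_tw_t\mathbb E\langle\nabla_t,U\rangle-\frac{\tau_0^2}{2\eta}.
$$

Telescoping gives

$$
\sum_tw_t\mathbb E\langle\nabla_t,X^t-U\rangle\le\frac{\tau_0^2}{2\eta}+\frac\eta2\sum_tw_t^2\mathbb E\big[\|\nabla_t\|^2+\|e^t\|^2\big]+R\chi\Big(\nu+\frac{\sum_tw_t^2\mathbb Ea^t}{2\nu}\Big). \tag{15}
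$$

It remains to pass from $X^t$ to $\theta^t$. Let $\hat X$ be the average inside the brackets in (6). Given $Y^t$, its $r$ terms are independent, have mean $X^t$, and have norm at most $R$. Hence $\mathbb E\|\hat X-X^t\|^2\le R^2/r$. With $x=\|[\hat X]_r\|_*$,

$$
\|\hat X-[\hat X]_r\|^2\le\sigma_r(\hat X)\sum_{i>r}\sigma_i(\hat X)\le\frac{x(R-x)}r\le\frac{R^2}{4r}.
$$

Thus $\mathbb E\|\theta^t-X^t\|^2\le9R^2/(4r)$. Finally, (5) and Young's inequality give

$$
\|\nabla_t\|^2\le\delta^2+L\langle\nabla_t,X^t-U\rangle+\tfrac14\|\nabla_t\|^2+2L^2\|\theta^t-X^t\|^2+2L^2\tau_s^2.
$$

Averaging with the weights $w_t$ and inserting (15) proves (12). ∎

## Appendix E: Proof of Theorem 2

Write $R=R_r$, and let $X$ be a projection of a matrix $Y$ onto $\mathcal C$. By von Neumann's trace inequality, $X$ and $Y$ have a common SVD basis. Moreover, $\sigma_i(X)=(\sigma_i(Y)-\mu)_+$ for $i\le r$, where $\mu\ge0$ and $\mu(R-\|X\|_*)=0$.

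It follows that $\langle Y-X,X\rangle=\mu R$ and $\|Y-X\|_{\rm op}\le\mu+\sigma_r(X)\le\mu+R/r$. Therefore,

$$
\langle Y-X,U-X\rangle\le R^2/r\qquad\text{whenever }\|U\|_*\le R. \tag{16}
$$

Let $\bar e_j$ and $\bar\xi_j$ be the stage averages of the errors in (3), and set $\omega_j=\|\bar e_j\|+\sqrt{2r}\|\bar\xi_j\|_{\rm op}$. Every $X$ of rank at most $2r$ satisfies

$$
|\langle\bar g_j-\nabla F(\theta_j),X\rangle|\le\omega_j\|X\|.
$$

The adapter is fixed within a stage, and the payloads do not depend on the seeds. Hence $\bar\xi_j$ is conditionally centered Gaussian, with covariance at most $M^{-2}\sum_ta^tI$, where the sum runs over the stage. Lemma 2, (13), and (14) then give

$$
\frac1J\sum_{j<J}\mathbb E\omega_j^2\le\frac{6\bar G^2}{KM}+\frac{12r(d+\ell)}{MT}\sum_{t<T}\mathbb Ea^t\le\frac{625V}M.
$$

Let $x_j=\|\theta_{j+1}-\theta_j\|$. Comparing $\theta_{j+1}$ with $\theta_j\in\mathcal C$ in (10) gives $\langle\bar g_j,\theta_{j+1}-\theta_j\rangle\le-Sx_j^2$. By smoothness,

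$$
F(\theta_{j+1})-F(\theta_j)\le-\frac S2x_j^2+\omega_jx_j\le-\frac S4x_j^2+\frac{\omega_j^2}S.
$$

Summing and applying Jensen's inequality,

$$
\frac1J\sum_{j<J}\mathbb E[3Sx_j+\omega_j]\le6\sqrt{S\Delta/J}+175\sqrt{V/M}. \tag{17}
$$

Now let $\theta_o$ be a reference for $\theta_{j+1}$, and put $U=[\theta_o]_r$. The matrix $\theta_{j+1}-U$ has rank at most $2r$ and norm at most $2R$. Applying (16) with $Y=\theta_j-\bar g_j/(2S)$, and then smoothness, gives

$$
\langle\nabla F(\theta_{j+1}),\theta_{j+1}-U\rangle\le\frac{2SR^2}r+2R(3Sx_j+\omega_j).
$$

Combine this with (5) and $L\langle\nabla F,U-\theta_o\rangle\le\frac12\|\nabla F\|^2+\frac12L^2\tau_r^2$ to obtain

$$
\|\nabla F(\theta_{j+1})\|^2\le2\delta^2+L^2\tau_r^2+\frac{4LSR^2}r+4LR(3Sx_j+\omega_j).
$$

Averaging and using (17) completes the proof. ∎

## Appendix F: Proof of Proposition 2

Set $J=\lceil\kappa^2\rceil$, $M=\lceil G^2/(N\varepsilon^2)\rceil$, and $b=\lceil32(d+\ell)r_\varepsilon/J\rceil$. The server performs $J$ steps of (6) with $R=R_s$, $w_t=1/J$, $\eta=J/(12L)$, and $\nu=\varepsilon/\sqrt{Jb}$.

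Each step lasts $M\lceil N/K\rceil$ iterations, during which every client averages $M$ stochastic gradients at $\theta^t$ into $g_k$. This gives the stated iteration count. The mean $\bar g=\frac1N\sum_kg_k$ is unbiased, with variance at most $G^2/(NM)\le\varepsilon^2$.

In each step, all clients share the same fresh standard Gaussian matrices $Z_1,\dots,Z_b$. On its last turn, client $k$ quantizes each $\langle g_k,Z_m\rangle$ with step $\varepsilon\sqrt N$ and an independent subtractive uniform dither. The quantization errors are then uniform, mutually independent, and independent of the inputs [28].

Each transmitted integer has mean magnitude at most $\sqrt M+1$, so an Elias code uses $\mathcal O(\ln2M)$ expected bits for it. There are $NJb=\mathcal O(N(d+\ell)r_\varepsilon)$ integers, since $r_\varepsilon\ge\kappa^2$. This gives the stated number of bits.

Averaging over clients, the server obtains $y_m=\langle\bar g,Z_m\rangle+u_m$, where $u_m$ is centered with variance $\varepsilon^2/12$. It uses $\hat g^t=\frac1b\sum_my_mZ_m$. Split each $Z_m$ along $\bar g$ and its orthogonal complement, using any direction if $\bar g=0$.

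Given $\bar g$, the parallel part of $\hat g^t$ has mean $\bar g$ and variance $(2\|\bar g\|^2+\varepsilon^2/12)/b$. Given also the $u_m$ and the parallel components of the $Z_m$, the remainder is centered Gaussian with covariance at most $b^{-2}\sum_my_m^2I$. Thus (3) holds with

$$
\mathbb E\|e^t\|^2\le2\mathbb E\|\nabla F(\theta^t)\|^2+4\varepsilon^2,\qquad \mathbb Ea^t\le\frac{\mathbb E\|\nabla F(\theta^t)\|^2+2\varepsilon^2}b.
$$

Since $LR_s\sqrt{2(d+\ell)/(Jb)}\le\varepsilon/4$, Lemma 3 gives

$$
\frac34\Gamma\le\mathcal O(\varepsilon^2)+\frac{3\Gamma+4\varepsilon^2}{24}+\frac\varepsilon4\Big(2\varepsilon+\frac\Gamma{2\varepsilon}\Big)=\mathcal O(\varepsilon^2)+\frac\Gamma4.
$$

Hence $\Gamma=\mathcal O(\varepsilon^2)$. ∎

## Appendix G: Proof of Theorem 3

Assume $\ell\ge d$ without loss of generality, and take $c_0\ge64$. A convex $S$-smooth loss with a minimizer in $\Theta$ satisfies (5) with $L=S$ and $\delta=0$, by cocoercivity. We use the Huber function

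$$
H(\theta)=\max_{\|y\|\le G/2}\Big\{\langle y,\theta\rangle-\frac{\|y\|^2}{2S}\Big\}.
$$

It is convex and $S$-smooth, and $\nabla H(\theta)$ is the projection of $S\theta$ onto the ball of radius $G/2$. In parts (a) and (b), all clients have the same loss.

### A. Rank

Take $F(\theta)=H(\theta-\theta_o)$, where $\theta_o$ has singular values $Ci^{-\beta}$ for $i\le2r$. By the Eckart–Young theorem, every output has gradient norm at least $\min\{G/2,\ SC\sqrt r(2r)^{-\beta}\}$. Since $G/2>\varepsilon$, we get $r\ge c\kappa^{2/(2\beta-1)}$. This proves all of (a) for $\beta<1$.

For $\beta\ge1$, it suffices to prove

$$
r\ge\frac{S^2R_r^2}{64\varepsilon^2}. \tag{18}
$$

Indeed, (18) gives $r\ge\kappa^2/64\ge\kappa$. At $\beta=1$, it then follows that $R_r\ge C\ln\kappa$.

Suppose that (18) fails, and set $z=4\varepsilon/(S\sqrt r)$, so that $2rz\le R_{2r}$. By the Schur–Horn theorem, there is a positive semidefinite $2r\times2r$ matrix $Q$ with constant diagonal $z$ and eigenvalues $(2rz/R_{2r})Ci^{-\beta}$. In particular, $|Q_{ij}|\le z$.

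Draw independent uniform signs $u_i$. Define $\theta_o=(u_iQ_{ij}u_j)_{ij}\in\Theta$ and $\bar\theta=zI_{2r}$, both padded with zeros. Put

$$
\varphi_0(y)=\langle y,\bar\theta\rangle+\frac{\|y\|^2}S,\qquad \varphi_1(y)=\langle y,\theta_o\rangle+\frac{\|y\|^2}{2S}+\frac{\varepsilon^2}S,
$$

$$
F(\theta)=\max_{\|y\|\le G}\big\{\langle y,\theta\rangle-\max(\varphi_0(y),\varphi_1(y))\big\}.
$$

The inner maximum is $1/S$-strongly convex. Hence $F$ is convex and $S$-smooth, and $\nabla F(\theta)$ is the maximizing $y$. Near $y=0$ the larger function is $\varphi_1$, so $\theta_o$ is the unique minimizer of $F$. The instance is admissible.

Define $F_0$ in the same way from $\varphi_0$ alone. It does not depend on the signs. Fix $\theta$ of rank at most $r$. Then $y=\nabla F_0(\theta)$ is the projection of $S(\theta-\bar\theta)/2$ onto the ball of radius $G$. Since $\|\theta-\bar\theta\|\ge z\sqrt r$, we have $\|y\|\ge2\varepsilon$.

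If $\varphi_1(y)\le\varphi_0(y)$, then $y$ is also the maximizer for $F$, so $\nabla F(\theta)=y$. Because $\|y\|\ge2\varepsilon$, this happens whenever

$$
\langle y,\theta_o-\bar\theta\rangle=\sum_{i\ne j}y_{ij}Q_{ij}u_iu_j\le\frac{\varepsilon\|y\|}{2S}=\frac{\sqrt r}8\,z\|y\|. \tag{19}
$$

For a matrix $A$ with zero diagonal and $\|A\|\le1$, the Hanson–Wright inequality [29] gives $\Pr(u^{\mathsf T}Au>x)\le2e^{-c'\min(x^2,x)}$ with an absolute $c'>0$. The coefficient matrix in (19) has norm at most $z\|y\|$. Hence (19) fails with probability at most $2e^{-c\sqrt r}$.

Fix the protocol's randomness and run it on $F_0$. This determines at most $n+1$ points, including the output, independently of the signs. With probability at least $1/2$, (19) holds at all of them. The run on $F$ is then identical, and $\|\nabla F(\hat\theta)\|\ge2\varepsilon$. Some choice of signs therefore gives expected error at least $2\varepsilon^2$, a contradiction.

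### B. Iterations and Gradient Evaluations

*Construction.* For an integer $J$ chosen below, let $m=\lceil8\ln(4J(n+1))\rceil$. By the Gilbert–Varshamov bound, $\mathbb R^m$ contains at least $e^{m/8}$ unit vectors at pairwise distance at least 1. Draw $u_1,\dots,u_J$ independently and uniformly from them. For $x=(x_1,\dots,x_J)\in\mathbb R^{Jm}$, set $t_j=\|x_j-u_j\|$ and $t_0=0$.

Fix a nonincreasing $C^2$ function $\psi$ that equals 1 on $[0,\frac14]$ and 0 on $[\frac12,\infty)$. Define $h$ and $\Lambda$ by

$$
h'(t)=\min\{t,1,(4-t)_+\},\quad h(4)=0,\qquad \Lambda'(t)=\min\{1,(t-1)_+\},\quad\Lambda(0)=0.
$$

Thus $-3\le h\le0$. Let

$$
f=\sum_{j=0}^Jf_j,\qquad f_0=\sum_{j=1}^J\Lambda(\|x_j\|),\qquad f_j=\psi(t_{j-1})h(t_j)\quad(j\ge1).
$$

The $j$-th block of the gradient is

$$
\nabla_jf=\alpha_j\frac{x_j-u_j}{t_j}+\Lambda'(\|x_j\|)\frac{x_j}{\|x_j\|},\qquad\alpha_j=\psi(t_{j-1})h'(t_j)+\psi'(t_j)h(t_{j+1}),
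$$

where the last term is absent for $j=J$. Both terms of $\alpha_j$ are nonnegative, and $\alpha_j$ is at most an absolute constant times $\min\{1,t_j\}$. Moreover,

$$
\langle\nabla_jf,x_j-u_j\rangle\ge\alpha_jt_j+\Lambda'(\|x_j\|)(\|x_j\|-1). \tag{20}
$$

The right side is at least a constant times $\alpha_j^2+\Lambda'(\|x_j\|)^2$. Also, $f_0$ is 1-smooth. Each other $f_j$ is a product of bounded functions with bounded Lipschitz gradients, and it involves at most two adjacent blocks. Hence, for an absolute constant $c_1\ge2$, the function $f$ is $c_1$-smooth and

$$
\|\nabla f\|^2\le c_1\langle\nabla f,x-u\rangle,\qquad\|\nabla f\|^2\le c_1J,\qquad\|\nabla f_j\|^2\le c_1\ \ (j\ge1). \tag{21}
$$

We claim that $\|\nabla f(x)\|\ge\frac14$ whenever $t_J\ge\frac12$. Take the first $j$ with $t_j>\frac14$, so that $\psi(t_{j-1})=1$, and divide (20) by $t_j$. If $t_j\le3$, the first term is at least $h'(t_j)\ge\frac14$. Otherwise $\|x_j\|\ge t_j-1>2$, and the second term is at least $(t_j-2)/t_j\ge\frac13$.

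*Oracle.* Let $j^*$ be the largest $j\ge0$ with $t_j<\frac12$. Then $\nabla f_j(x)=0$ for $j>j^*+1$. With $\zeta\sim\operatorname{Bernoulli}(p)$ and $f_{J+1}=0$, return

$$
\sum_{j\le j^*}\nabla f_j(x)+\frac\zeta p\nabla f_{j^*+1}(x).
$$

This estimate is unbiased and has second moment at most $c_1(J+1/p)$. Given $j^*$, it depends only on $u_1,\dots,u_{j^*+\zeta}$.

*Scaling.* Set

$$
a=\frac{8c_1\varepsilon}S,\qquad J=\Big\lfloor\frac{\kappa^2}{64c_1^2}\Big\rfloor,\qquad p=\frac{128c_1\varepsilon^2}{G^2}.
$$

For large $c_0$ we have $J\ge1$ and $p\le1$. The dimension hypothesis gives $Jm\le\ell$. Let $F(\theta)=8\varepsilon af(x)$, where $ax$ consists of the first $Jm$ entries of the first row of $\theta$.

Then $F$ is $S$-smooth and bounded below. By (21), it satisfies (5) with $L=S$, $\delta=0$, and the rank-one reference $au$, whose norm is $a\sqrt J\le C$. The scaled oracle has second moment at most $64\varepsilon^2c_1(J+1/p)\le G^2$. The instance is admissible.

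*Progress.* Group the evaluations into $ET$ slots, one for each iteration and local step. Let $N_i$ count the slots before slot $i$ that contain a coin $\zeta=1$. Treat the output as a query in slot $ET+1$.

Consider a modified run in which the oracle in slot $i$ computes $j^*$ from the indices $j\le N_i$ only. Fix the coins and the protocol's randomness. By induction, the queries in slot $i$ depend only on the $u_j$ with $j\le N_i$. For each $j>N_i$, such a query therefore has $t_j<\frac12$ with probability at most $e^{-m/8}$.

With probability at least $1-(n+1)Je^{-m/8}\ge\frac34$, none of these events occurs. The modified and true runs then coincide.

If $ET<J$ or $np\le J/4$, then $N_{ET+1}<J$ with probability at least $\frac34$, by Markov's inequality in the second case. With probability at least $\frac12$, the output then has $t_J\ge\frac12$, and so $\|\nabla F(\hat\theta)\|\ge2\varepsilon$. This contradicts the guarantee. Hence $ET\ge J$ and $n>J/(4p)$, which proves (b).

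### C. Uplink Bits

*Construction.* Set

$$
s=\big\lfloor(\kappa/24)^{2/(2\beta-1)}\big\rfloor,\qquad D=s\ell,\qquad a=\frac{8\varepsilon}{\sqrt D},\qquad n_0=\min\Big\{N,\frac{G^2}{(46\varepsilon)^2}\Big\}\ge1.
$$

Let $\mu,z_1,\dots,z_N$ be independent Gaussian matrices supported on the first $s$ rows. Their entries are independent and centered, with variance $a^2(1-n_0/N)$ for $\mu$ and variance 1 for each $z_k$. Define

$$
x_k=\mu+a\sqrt{n_0}\,z_k,\qquad F_k(\theta)=H(\theta)-\langle x_k,\theta\rangle.
$$

We allow client $k$ to know $x_k$ exactly. The mean $\bar x=\frac1N\sum_kx_k$ has $D$ independent $\mathcal N(0,a^2)$ entries, and $\nabla F=\nabla H-\bar x$.

By Gaussian concentration and (13), the following hold except with probability $(N+1)e^{-\ell/2}\le1/200$:

$$
\max_k\|x_k\|\le2a\sqrt{2n_0D}<G/2,\qquad\|\bar x\|_{\rm op}\le3a\sqrt\ell=\frac{24\varepsilon}{\sqrt s}\le SCs^{-\beta}.
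$$

On this event, $\|\nabla F_k\|\le G$ and $\bar x/S\in\Theta$ minimizes $F$. The instance is then admissible.

Abort the protocol just before its uplink would exceed $200P_{\rm tot}$ bits. Let $\mathcal B$ be the event that the displayed bounds fail or the run is aborted. By Markov's inequality, $\Pr(\mathcal B)\le1/100$.

*Accuracy forces correlation.* Let $u$ be the unit matrix in the direction of $\nabla H(\hat\theta)$. Set $u=0$ if this gradient vanishes or the run is aborted. We always have $\langle u,\bar x\rangle\ge-\|\bar x\|$. Outside $\mathcal B$, we have $\langle u,\bar x\rangle\ge\|\bar x\|-2\|\nabla F(\hat\theta)\|$.

Since $\mathbb E\|\bar x\|\ge8\varepsilon\sqrt{2/\pi}$ and $\mathbb E[\|\bar x\|\mathbf 1_{\mathcal B}]\le0.8\varepsilon$,

$$
\mathbb E\langle u,\bar x\rangle\ge8\varepsilon\sqrt{2/\pi}-1.6\varepsilon-2\varepsilon\ge2\varepsilon.
$$

The centered Gaussian matrix $\sum_kz_k-(\sqrt{n_0}/a)\bar x$ is uncorrelated with every $x_k$. It is therefore independent of $(x_1,\dots,x_N)$, and hence of $u$. Consequently,

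$$
\mathbb E\Big\langle u,\sum_kz_k\Big\rangle\ge\frac{2\varepsilon\sqrt{n_0}}a=\frac{\sqrt{Dn_0}}4. \tag{22}
$$

*Correlation costs bits.* Condition on $\mu$ and on all of the protocol's randomness. Let $\mathcal T$ be the uplink transcript, which now determines $u$, and put $m_k=\mathbb E[z_k\mid\mathcal T]$.

The inputs that produce a given prefix of $\mathcal T$ form a product set. Thus the $z_k$ remain independent given that prefix, and each new bit changes only the conditional law of its sender's matrix. The martingales $\mathbb E[z_k\mid\text{prefix}]$ start at zero, and no two of them move at the same step. They are therefore orthogonal:

$$
\mathbb E\Big\|\sum_km_k\Big\|^2=\sum_k\mathbb E\|m_k\|^2.
$$

For a standard Gaussian vector $z$, an event $A$, and $m=\mathbb E[z\mid A]$, Jensen's inequality gives

$$
e^{\|m\|^2}\le\mathbb E\big[e^{\langle m,z\rangle}\mid A\big]\le\frac{e^{\|m\|^2/2}}{\Pr(A)}.
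$$

Hence $\|m\|^2\le2\ln(1/\Pr(A))$. Apply this to $z=(z_1,\dots,z_N)$ and each value of $\mathcal T$. It shows that $\sum_k\mathbb E\|m_k\|^2$ is at most twice the entropy of $\mathcal T$, and so at most $400P_{\rm tot}\ln2$.

By the Cauchy–Schwarz inequality, the left side of (22) is at most $\sqrt{400P_{\rm tot}\ln2}$. Therefore,

$$
P_{\rm tot}\ge\frac{s\ell n_0}{6400\ln2},
$$

which proves (c). ∎
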